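\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\VSLAM}{\mathbf{VSLAM}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\ub}[1]{\underline{#1}}
\newcommand{\ob}[1]{\overline{#1}}
\newcommand{\etal}{\textit{et al.}~}

\title{A Short Convergence Proof for an Equivariant Visual SLAM Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Goor, Mahony, Hamel and Trumpf designed a constant-gain equivariant observer for Visual Simultaneous Localisation and Mapping (VSLAM).
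This paper gives a short proof of its almost semi-global asymptotic stability, for bounded velocities and landmark ranges bounded above and away from zero.
A single comparison of two views of a landmark replaces both applications of Barbalat's lemma in the original proof.
The only excitation needed is that each landmark's parallax, over some fixed time lag, is not square integrable.
This follows from the original persistence of excitation condition when the exciting signal is uniformly continuous, as the original proof tacitly assumes, and convergence is then exponential.
An example shows that the tacit assumption cannot simply be dropped.
The parallax condition is also shown to be necessary, so the proof covers every case in which the original statement is true.
\end{abstract}

\section{Introduction}

Visual Simultaneous Localisation and Mapping (VSLAM) is the problem of estimating the pose of a robot and the positions of landmarks from camera measurements.
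A single camera measures the bearing of a landmark but not its range, which must be recovered from the motion of the robot.
Showing that the range estimate converges is the main difficulty in analysing a VSLAM observer.

Several non-linear observers address this problem.
Le Bras \etal\cite{LeBras} proved exponential convergence of a position observer driven by one persistently exciting bearing.
Van Goor \etal\cite{vGMHT} posed an observer on the symmetry group $\VSLAM_n(3)$, with constant gains for bearing and range.
A companion paper \cite{IFAC} treats the case where inverse ranges are also measured.
Yi \etal\cite{Yi} later designed a different observer that needs excitation only on a finite interval.

The main result of \cite{vGMHT}, its Theorem 5.1, states that the error dynamics are almost semi-globally asymptotically stabilisable when the velocity across each line of sight is persistently exciting.
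Its proof, the only one we know, first shows that a storage function is non-increasing.
It then bounds the second derivative of that function and uses Barbalat's lemma to obtain convergence of the bearing.
A second application of Barbalat's lemma, to the bearing error, is followed by a limiting argument for the range.
This second application needs the exciting signal to be uniformly continuous.
That hypothesis is missing from the printed statement, which is false without it (Example \ref{ex:counter}).

In this paper we replace everything after the storage function argument by one integral inequality.
The idea is triangulation.
The energy dissipated by the observer bounds both the speed of an estimated landmark and its distance from the true line of sight.
A nearly stationary point that is close to two different lines of sight must be close to their intersection.
No second derivatives, uniform continuity of error signals or observability theorems are needed.
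The inequality gives the theorem of \cite{vGMHT}, with the missing hypothesis restored, for the same observer, gains and exception set.
It also gives an exponential rate in that case, and convergence under a weaker condition on the parallax that turns out to be necessary.

The storage function, the formula for its derivative and the barrier argument are due to \cite{vGMHT}.
We derive them again in an inertial frame, where the algebra is shorter, and use no result of that paper.
Bounding a storage function by the energy dissipated over a window is a classical method of adaptive control, going back to Anderson \cite{Anderson} and Morgan and Narendra \cite{MN}.
The latter measure excitation by integrals of the regressor, of which the parallax is an analogue.
Lemma \ref{lem:pe} is a variant of \cite[Lemma 2.2]{LeBras}.
Conditions on square integrals appear, for other estimators, in Zarrouati \etal\cite{Zarrouati} and Aranovskiy \etal\cite{DREM}.

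Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} describes the system and the observer.
Section \ref{sec:analysis} contains the whole convergence proof.
Section \ref{sec:necessity} is not needed for that proof: it shows that the parallax condition is necessary and gives the counterexample.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{vGMHT}.
A pose $P\in\SE(3)$ has rotation $R_P$ and translation $x_P$, and a velocity $U\in\mathfrak{se}(3)$ has angular and linear parts $\Omega_U,V_U\in\R^3$.
The Euclidean norm is $|\cdot|$, and $a^\times$ is the matrix of the map $v\mapsto a\times v$.
For $a,v,v'\in\R^3$ and $R\in\SO(3)$,
\begin{equation}\label{eq:cross}
(a\times v)\times v'=(a^\top v')v-(v^\top v')a,
\qquad Ra^\times R^\top=(Ra)^\times .
\end{equation}
Inputs are measurable functions on $[0,\infty)$.
Solutions are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

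\section{Problem Formulation}\label{sec:problem}

\subsection{VSLAM Kinematics and Output}

A configuration $\xi=(P,p_i)$ consists of a pose and $n$ landmarks, with $\dot P=PU$ and $\dot p_i=0$.
The range, the inertial bearing and the measured bearing of landmark $i$ are
\[
r_i=|p_i-x_P|,\qquad b_i=\frac{p_i-x_P}{r_i},\qquad y_i=R_P^\top b_i .
\]
Two configurations are equivalent on the SLAM manifold, written $\simeq$, if they differ by a rigid change of reference frame, that is, if they have the same ego-centric coordinates $r_iy_i$.
As in \cite{vGMHT}, we assume throughout that
\begin{equation}\label{eq:standing}
U\text{ is bounded},\qquad 0<\ub r\le r_i(t)\le\ob r\quad\text{for all }i\text{ and }t .
\end{equation}

\subsection{Landmark Observer}

Fix an origin configuration $(P^\circ,p_i^\circ)$ with bearings $y_i^\circ$ and ranges $r_i^\circ$.
The observer state $(\hat A,(\hat Q,\hat a)_i)$ lies in $\VSLAM_n(3)=\SE(3)\times(\SO(3)\times\R_+)^n$.
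It determines the estimate $\hat\xi=(\hat P,\hat p_i)$ through
\[
\hat P=P^\circ\hat A,\qquad \hat y_i=\hat Q_i^\top y_i^\circ,\qquad
\hat r_i=r_i^\circ/\hat a_i,\qquad \hat p_i=x_{\hat P}+\hat r_iR_{\hat P}\hat y_i .
\]
The output and range errors are $d_i=\hat Q_iy_i$ and $\tilde r_i=\hat r_i/r_i$.
In components, the observer of \cite{vGMHT} is $\ddt\hat A=\hat AU-\Delta\hat A$ together with
\begin{equation}\label{eq:observer}
\ddt\hat Q_i=\hat Q_i\Big(\Omega_U+\frac{\hat y_i\times V_U}{\hat r_i}\Big)^\times-\Gamma_i\hat Q_i,
\qquad
\ddt\hat a_i=\hat a_i\Big(\frac{\hat y_i^\top V_U}{\hat r_i}-\gamma_i\Big).
\end{equation}
With $c_i=d_i^\top y_i^\circ$, $V_i=\hat Q_iV_U$ and gains $k_i,\alpha_i>0$, the landmark correction terms are
\begin{equation}\label{eq:corrections}
\begin{aligned}
\Gamma_i&=g_i\,(d_i\times y_i^\circ)^\times+\frac{\big((y_i^\circ-d_i)\times V_i\big)^\times}{\hat r_i},
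\qquad g_i:=\frac{d_i^\top V_i}{\hat r_i(1+c_i)}-\frac{k_i}{(1+c_i)^2},\\
\gamma_i&=\frac{\alpha_i}{\hat r_i^2}\Big((1-c_i)d_i^\top V_i-{y_i^\circ}^\top(d_i\times V_i)^\times d_i\Big)
+\frac{(y_i^\circ-d_i)^\top V_i}{\hat r_i}+\frac{\alpha_i}{\hat r_i}\beta(\hat r_i).
\end{aligned}
\end{equation}
The barrier function has parameters $0<\epsilon<\ub c$ and is given by
\begin{equation}\label{eq:beta}
\beta(s)=\frac{(s-\ub c)^2}{(\ub c-\epsilon)^2(s-\epsilon)}\quad(\epsilon<s<\ub c),
\qquad \beta(s)=0\quad(s\ge\ub c).
\end{equation}
Equations \eqref{eq:observer} are locally Lipschitz in the state on the domain $\hat r_i>\epsilon$, $c_i>-1$.
Neither they nor the equivalence class of $\hat\xi$ involve $\hat A$, so the pose correction $\Delta$ plays no role below.
We allow any initial observer state.
This gives the same initial estimates as starting at the identity with an arbitrary origin, as is done in \cite{vGMHT}.

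\section{Observer Analysis}\label{sec:analysis}

The landmarks are decoupled, so we drop the index $i$ when considering one of them.

\subsection{Error Dynamics}

The rotation $M=R_P\hat Q^\top$ sends $d$, $y^\circ$ and $\hat QV_U$ to $b$, $\hat b:=R_P\hat y$ and $u:=R_PV_U$, respectively.
Define the bearing, range and position differences
\begin{equation}\label{eq:errors}
w=\hat b-b,\qquad z=\hat r-r,\qquad \tilde p=\hat r\hat b-rb=zb+\hat rw .
\end{equation}
Then $c=b^\top\hat b$ and $|w|^2=|d-y^\circ|^2=2(1-c)$.
Since $\ddt(rb)=-u$,
\begin{equation}\label{eq:true}
\dot r=-b^\top u,\qquad r\dot b=-(b\times u)\times b=R_P\,y^\times y^\times V_U .
\end{equation}

\begin{lemma}\label{lem:dynamics}
Write $\beta=\beta(\hat r)$. Along solutions of \eqref{eq:observer},
\begin{align}
\dot z&=\alpha\beta-\frac{\alpha}{\hat r}\,w^\top u,\label{eq:z}\\
\hat r\dot{\hat b}-r\dot b&=\hat rg\,(b\times w)\times\hat b-(b\times u)\times w,\label{eq:b}\\
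\ddt\big(r(1-c)\big)&=\frac{z}{\hat r}\,w^\top u-kr\,\frac{1-c}{1+c}.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Rotating the vectors in \eqref{eq:corrections} by $M$ and using \eqref{eq:cross} gives
\[
\hat r\gamma=(1-\alpha/\hat r)\,w^\top u+\alpha\beta,\qquad
M\Gamma M^\top=\big(g\,b\times\hat b+w\times u/\hat r\big)^\times .
\]
By \eqref{eq:observer}, $\dot{\hat r}=-\hat b^\top u+\hat r\gamma$ and $\dot MM^\top=M\Gamma M^\top-(\hat b\times u)^\times/\hat r$.
The first equation gives \eqref{eq:z}.
As $\hat b=My^\circ$, the second gives
\[
\hat r\dot{\hat b}=\big(\hat rg\,b\times\hat b-b\times u\big)\times\hat b
=\hat rg\,(c\hat b-b)-cu+(\hat b^\top u)b .
\]
Subtracting $r\dot b$ from the middle expression yields \eqref{eq:b}.
The inner product of the last expression with $b$ yields $\hat r\,b^\top\dot{\hat b}=w^\top u+k\hat r(1-c)/(1+c)$.
Finally, $r(1-c)=r-(rb)^\top\hat b$ has derivative $w^\top u-r\,b^\top\dot{\hat b}$, which is \eqref{eq:c}.
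\end{proof}

\subsection{Excitation and Parallax}

The excitation condition of \cite{vGMHT} is that, for some $T,\mu>0$,
\begin{equation}\label{eq:pe}
\frac1T\int_t^{t+T}|y^\times y^\times V_U|\,\td\tau\ge\mu\qquad\text{for all }t\ge0 .
\end{equation}
Define the \emph{parallax} of a landmark over a lag $h$ to be $\sigma_h(t)=|b(t+h)-b(t)|$.
We will only need
\begin{equation}\label{eq:parallax}
\int_0^\infty\sigma_h(t)^2\,\td t=\infty\qquad\text{for some }h>0 .
\end{equation}

\begin{lemma}\label{lem:pe}
Assume \eqref{eq:standing}.
If $y^\times y^\times V_U$ is uniformly continuous and satisfies \eqref{eq:pe}, then there are $h,\kappa>0$ such that $\int_t^{t+T}\sigma_h^2\,\td\tau\ge\kappa$ for all $t\ge0$.
In particular, \eqref{eq:parallax} holds.
\end{lemma}

\begin{proof}
Since $R_P$ and $1/r$ are bounded and Lipschitz, \eqref{eq:true} shows that $\dot b$ is uniformly continuous.
Put $\nu=\mu/(2\ob r)$ and choose $h$ so that $|\dot b(\tau)-\dot b(t)|\le\nu$ whenever $|\tau-t|\le h$.
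Then $\sigma_h\ge h(|\dot b|-\nu)$.
On any interval of length $T$ the mean of $|\dot b|$ is at least $2\nu$, so the mean of $\sigma_h$ is at least $h\nu$.
The Cauchy--Schwarz inequality gives the claim with $\kappa=Th^2\nu^2$.
\end{proof}

Since $y$ is Lipschitz, the continuity hypothesis holds whenever $V_U$ is uniformly continuous.

\subsection{Convergence}

\begin{theorem}\label{thm:main}
Consider the observer \eqref{eq:observer}, \eqref{eq:corrections} with any gains $k_i,\alpha_i>0$, and assume \eqref{eq:standing}.
Suppose that
\begin{enumerate}
\item[(a)] each $y_i^\times y_i^\times V_U$ is uniformly continuous and satisfies \eqref{eq:pe}, or, more generally, that
\item[(b)] each landmark satisfies \eqref{eq:parallax}.
\end{enumerate}
Then, for any $0<\epsilon<\ub c\le\ub r$, the equilibrium $(y_i^\circ,1)$ of the errors $(d_i,\tilde r_i)$ is asymptotically stable, and its basin of attraction contains
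\[
B_\epsilon=\{(d,\tilde r)_i\in(\Sph^2\times\R_+)^n \mid d_i\ne-y_i^\circ\text{ and }\tilde r_i>\epsilon/\ub r\text{ for all }i\}.
\]
Hence the correction terms are almost semi-globally asymptotically stabilising (Def.~\ref{def:semi}) with exception set $\chi=\{(d,\tilde r)_i\mid d_i=-y_i^\circ\text{ for some }i\}$.
As the errors converge, $\hat\xi$ converges to $\xi$ up to the equivalence $\simeq$.
In case (a) the convergence is exponential, uniformly for initial errors in a compact subset of $B_\epsilon$.
\end{theorem}

\begin{proof}
We first show that a storage function decreases and that solutions exist for all time.
We then bound the motion of the estimate by the dissipation rate, and finally compare two views of the landmark.
Let the initial error lie in a compact set $K\subset B_\epsilon$.
The letter $C$ denotes positive constants that are independent of time and of the initial error in $K$.

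\emph{Step 1: Dissipation.}
Take the storage function of \cite{vGMHT},
\begin{equation}\label{eq:l}
l=r(1-c)+\frac{z^2}{2\alpha}=\frac r2|d-y^\circ|^2+\frac{r^2}{2\alpha}(\tilde r-1)^2 .
\end{equation}
If $\beta\neq0$ then $\hat r<\ub c\le r$, so $z\beta=-|z|\beta$.
Thus \eqref{eq:z} and \eqref{eq:c} give
\begin{equation}\label{eq:D}
\dot l=-D,\qquad D:=kr\,\frac{1-c}{1+c}+|z|\beta\ \ge0 .
\end{equation}
By \eqref{eq:standing}, the equilibrium is therefore stable and $\hat r\le C$.
Equations \eqref{eq:z} and \eqref{eq:c} also give
\[
\dot{\hat r}\ge\alpha\beta(\hat r)-C,\qquad \dot c\ge k\,\frac{1-c}{1+c}-C .
\]
The right-hand sides are positive near $\hat r=\epsilon$ and $c=-1$, respectively, so $\hat r-\epsilon\ge1/C$ and $1+c\ge1/C$.
The solution of \eqref{eq:observer} thus stays in a compact subset of its domain and exists for all $t\ge0$, and $|g|\le C$.

\emph{Step 2: Motion of the estimate.}
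We have $|w|^2=2(1-c)\le CD$.
Where $\beta\ne0$, \eqref{eq:beta} gives $\beta\le C(\ub c-\hat r)\le C|z|$, so $\beta^2\le CD$ as well.
By \eqref{eq:z} and \eqref{eq:b}, both $\dot z$ and
$\dot{\tilde p}=\dot z\,\hat b+\dot r\,w+(\hat r\dot{\hat b}-r\dot b)$
have norm at most $C(|w|+\beta)$.
Hence
\begin{equation}\label{eq:small}
|w|^2+\dot z^2+|\dot{\tilde p}|^2\le CD .
\end{equation}

\emph{Step 3: Two views.}
Fix $h>0$, on which the constants may now depend.
Subtracting the identities $\tilde p=zb+\hat rw$ at times $t+h$ and $t$ gives
\[
z(t)\big(b(t+h)-b(t)\big)
=\int_t^{t+h}\big(\dot{\tilde p}(\tau)-\dot z(\tau)\,b(t+h)\big)\,\td\tau-\big[\hat rw\big]_t^{t+h}.
\]
By \eqref{eq:small} and the Cauchy--Schwarz inequality,
\[
z(t)^2\sigma_h(t)^2\le C\Big(D(t)+D(t+h)+\int_t^{t+h}D\,\td\tau\Big).
\]
The same bound holds for $l(t)\sigma_h(t)^2$, because $l\le C(D+z^2)$ and $\sigma_h\le2$.
Integrate it over $[s,\infty)$.
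Since $l$ is non-increasing and $\int_s^\infty D\,\td\tau\le l(s)$, there is a constant $C_*$ such that
\begin{equation}\label{eq:key}
l(t)\int_s^t\sigma_h^2\,\td\tau\ \le\ \int_s^\infty l\,\sigma_h^2\,\td\tau\ \le\ C_*\,l(s)
\qquad(0\le s\le t).
\end{equation}

The conclusions now follow.
In case (b), taking $s=0$ gives $l(t)\to0$, that is, $(d,\tilde r)\to(y^\circ,1)$.
In case (a), take $h$ and $\kappa$ from Lemma \ref{lem:pe} and an integer $N\ge2C_*/\kappa$.
Then $l(s+NT)\le l(s)/2$ for every $s\ge0$, so the convergence is exponential.
The set $\chi$ has measure zero, and every compact set disjoint from it lies in $B_\epsilon$ for small $\epsilon$.
Finally, $\hat\xi\simeq(P,p_i+\tilde p_i)$, since both have ego-centric coordinates $\hat r_i\hat y_i$, and $\tilde p_i\to0$ by \eqref{eq:errors}.
\end{proof}

\section{Necessity of the Parallax Condition}\label{sec:necessity}

This section shows that condition (b) excludes no trajectory for which the conclusion of \cite[Theorem 5.1]{vGMHT} holds, and that it does not follow from \eqref{eq:standing} and \eqref{eq:pe} alone.

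\begin{proposition}\label{prop:converse}
Assume \eqref{eq:standing}, and suppose that \eqref{eq:parallax} fails for some landmark.
Then there is no choice of $k_i,\alpha_i>0$ and $0<\epsilon<\ub c$ for which $(y_i^\circ,1)$ is an asymptotically stable equilibrium.
\end{proposition}

\begin{proof}
Consider that landmark, and suppose $(y^\circ,1)$ is an equilibrium.
Then \eqref{eq:z} forces $\beta(r(t))=0$, so $r\ge\ub c$ and \eqref{eq:D} holds.
We construct a slowly varying approximation of $b$, and use it to show that a small range error present at a late time is never removed.

The sets $E_N=\{h\in[0,1]\mid\|\sigma_h\|_{L^2}\le N\}$, $N\in\mathbb N$, are closed by Fatou's lemma and cover $[0,1]$.
One of them therefore has positive measure.
By Steinhaus's theorem \cite{Steinhaus}, the difference set of a subset of $\R$ of positive measure contains an interval $[0,h_0]$ with $h_0>0$.
Write $h\in[0,h_0]$ as $h'-h''$ with $h',h''\in E_N$.
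Then $\sigma_h(t+h'')\le\sigma_{h'}(t)+\sigma_{h''}(t)$, so $\|\sigma_h\|_{L^2}\le2N+2$.
Define
\[
m(t)=\frac1{h_0}\int_0^{h_0}b(t+h)\,\td h,\qquad \zeta=|b-m|+|\dot m| .
\]
Minkowski's inequality and $|\dot m|=\sigma_{h_0}/h_0$ show that $\zeta\in L^2$.
As $\zeta$ is also Lipschitz, it tends to zero.
Hence
\[
\delta(t_0):=\sup_{t\ge t_0}\zeta(t)^2+\int_{t_0}^\infty\zeta^2\,\td t\ \to\ 0\qquad\text{as }t_0\to\infty .
\]

Start the observer at time $t_0$ with $w=0$, $z>0$ and $l=\lambda^2$, where $\lambda>0$ is small.
Since $l\le\lambda^2$ afterwards, the error stays in a fixed small neighbourhood of the equilibrium.
The constants below are therefore independent of $t_0$ and $\lambda$.
Let $[t_0,t_1)$ be the maximal interval on which $z>0$, and note that $\beta=0$ there.
Put $\eta=z/\hat r$ and $v=\eta(b-m)$.
Then $w$ and $\eta$ are $O(\lambda)$, and so is $\dot\eta$ by \eqref{eq:z}.
Together with \eqref{eq:b}, this gives
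\[
v=O(\lambda\zeta),\qquad \dot v=\eta\dot b+O(\lambda\zeta),\qquad \dot w=-\eta\dot b+O(|w|).
\]
Let $H=\frac r2|w+v|^2=r(1-c)+r\big(w^\top v+\frac12|v|^2\big)$.
By \eqref{eq:c},
\[
\dot H=-D+\eta\,w^\top(u+r\dot b)+O\big(\lambda\zeta|w|+\lambda^2\zeta^2\big).
\]
The middle term is $O(\lambda|w|^2)$, because $u+r\dot b=-\dot rb$ and $w^\top b=-|w|^2/2$.
Since $D\ge k\ub r|w|^2/4$, Young's inequality gives $\dot H\le-D/2+C\lambda^2\zeta^2$ for small $\lambda$.
Also $H(t_0)\le C\lambda^2\delta(t_0)$.
It follows that $H$, $\int_{t_0}^tD\,\td\tau$ and $r(1-c)\le2H+r|v|^2$ are all at most $C\lambda^2\delta(t_0)$ on $[t_0,t_1)$.
Therefore
\[
\frac{z^2}{2\alpha}=\lambda^2-\int_{t_0}^tD\,\td\tau-r(1-c)\ \ge\ \big(1-C\delta(t_0)\big)\lambda^2 .
\]
Fix $t_0$ with $C\delta(t_0)\le1/2$.
Then $z\ge\sqrt\alpha\,\lambda$ on $[t_0,t_1)$, so $t_1=\infty$ and $\tilde r\not\to1$.

Equations \eqref{eq:z} and \eqref{eq:b} form a closed system for $(\hat b,\hat r)$, of which $(b,r)$ is a solution.
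By continuous dependence on $[0,t_0]$, the solutions just constructed extend back to time $0$ for small $\lambda$, and their initial errors tend to the equilibrium as $\lambda\to0$.
The equilibrium is therefore not attractive.
\end{proof}

\begin{example}\label{ex:counter}
Let $n=1$, $p_1=0$, $R_P=I_3$ and
\[
x_P=-(\cos\theta,\sin\theta,0),\qquad\theta(t)=e^{-t}\sin(e^t).
\]
The robot vibrates with growing frequency and shrinking amplitude.
Here $r=1$, the input $U$ is smooth, and
\[
|y^\times y^\times V_U|=|V_U|=|\dot\theta|=|\cos(e^t)-\theta|\le2 ,
\]
so \eqref{eq:standing} holds.
Moreover, $|\dot\theta|\ge\cos^2(e^t)-e^{-t}$, and integration by parts gives $\big|\int_t^{t+T}\cos(2e^\tau)\,\td\tau\big|\le1$.
Hence $\int_t^{t+T}|\dot\theta|\,\td\tau\ge(T-3)/2$, and \eqref{eq:pe} holds with $T=6$ and $\mu=1/4$.
All the printed hypotheses of \cite[Theorem 5.1]{vGMHT} are satisfied.
However, $\sigma_h(t)\le2e^{-t}$ for every $h>0$.
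By Proposition \ref{prop:converse}, no choice of gains and barrier parameters makes the equilibrium asymptotically stable.
\end{example}

\section{Conclusion}

Convergence of the observer of \cite{vGMHT} follows from its dissipation identity and the two-view inequality \eqref{eq:key}.
For bounded velocities and ranges bounded above and away from zero, its correction terms are almost semi-globally asymptotically stabilising if and only if every landmark satisfies the parallax condition \eqref{eq:parallax}.
Persistent excitation by a uniformly continuous signal is a special case, in which the convergence is exponential.

\appendix
\section{Almost Semi-Global Stabilisation}

The following notion is that of \cite[Definition A.1]{vGMHT}, specialised to the present setting.

\begin{definition}\label{def:semi}
Let $\chi\subset(\Sph^2\times\R_+)^n$ have measure zero.
A family of correction terms is \emph{almost semi-globally asymptotically stabilising} with exception set $\chi$ if, given any compact set $K$ disjoint from $\chi$, some member of the family makes $(y_i^\circ,1)$ an asymptotically stable equilibrium that attracts every initial error in $K$.
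\end{definition}

In Theorem \ref{thm:main}, as in \cite{vGMHT}, only the parameter $\epsilon$ needs to depend on $K$.

\end{document}
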